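# Half a Nat per Degree of Freedom: The Capacity of Maximum Entropy Skill Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skills learned by maximum entropy reinforcement learning can be combined by adding their soft Q-functions. Existing regret bounds for this operation need the skills to nearly agree, and the known exact corrections need joint training. We ask how much can be composed when the skills are unrelated, and whether entropy is what makes this possible. We model unrelated tasks as independent and randomly oriented on the sphere of actions in $\mathbb R^d$. Their Q-functions may otherwise be arbitrary. First, we show that composition has a critical temperature of order $1/d$, up to a logarithm. At temperature $\alpha$ and horizon $T$, a slightly rescaled sum of Q-functions has regret $O(\sqrt{\log(Td)/(\alpha d)})$, for any number of tasks with total cost at most one. For $\alpha\le 1/(13d)$, every rule based on the current Q-values has constant regret on some pair of tasks. Second, for hard constraints under deterministic dynamics, we give a closed-form correction to the summed Q-function. It satisfies all constraints if the skills together give up less than about $d/4$ nats of entropy. For goal reaching in a mixing environment, it succeeds up to $d/2$ nats, and this constant is optimal. In particular, arbitrary randomly rotated subsets of the sphere intersect with high probability if the product of their measures exceeds $e^{-(1/2-\epsilon)d}$.

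## I. INTRODUCTION

A robot with $K$ skills may be asked for any of $2^K$ combinations of them, and it cannot practice them all. Haarnoja et al. [1] proposed to train each skill separately by soft Q-learning [2] and then act on the average of the Q-functions. A real arm trained in this way stacked blocks while avoiding an obstacle. They bounded the regret by the divergence accumulated between the constituent policies, suggested that more entropy should make composition easier, and asked for a correction to the composed Q-function.

Their bound is small when the skills nearly agree. The skills that one most wants to combine, however, do different things. Two policies that constrain separate parts of the action have a large divergence, even though neither obstructs the other. Exact corrections were found later [3], [4], but they solve a new Bellman equation involving all the skills. How large a repertoire can be composed from separately trained skills alone, and is entropy needed to do it?

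Some assumption is unavoidable, since two tasks can contradict each other. We take the tasks to be independent and randomly oriented, and assume nothing about their shape. The resulting picture has two parts. At a fixed state, a substantial conflict between skills has probability exponentially small in the action dimension $d$. Conflicting states still exist, and a policy that reads the Q-functions may head straight for them. But reaching such a rare set requires giving up a great deal of entropy, so a sufficiently random policy does not get there.

Our main contribution is to prove this picture and to locate its limits.

- **Entropy is sufficient and necessary.** Additive composition is asymptotically optimal when $\alpha d\gg\log(Td)$ (Theorem 1). When $\alpha d$ is a small constant, no rule based on the current Q-values works in general, even for two compatible tasks (Theorem 3).
- **Capacity is measured in nats, whatever the number of skills.** An explicit scalar correction composes hard constraints up to a total of $d/4$ nats, and reaching tasks in a mixing environment up to $d/2$ nats (Theorem 2). Beyond $d/2$, the compound task can be infeasible (Theorem 3).

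## II. RELATED WORK

Disjunctions of tasks can be composed exactly under suitable assumptions on dynamics and rewards [5], [6]. Conjunctions of goal-reaching tasks can also be composed exactly if each skill stores a value for every goal [7]. For sums of rewards, Hunt et al. [3] and Adamczyk et al. [4] express the bias of the composed Q-function as a further value function, which must be learned from the skills jointly. The bounds of [1] are extended to other composition functions in [8]. Our correction is a fixed function of one real variable and requires no learning.

The same operation appears when the scores of diffusion models are added. Bradley et al. [9] prove it correct when the models act on independent blocks of coordinates, and approximate factorization is studied in [9], [10]. Here, every skill may depend on every coordinate, and there may be many more skills than coordinates.

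With one step and constraints that each depend on one linear feature, our model is the spherical perceptron [11], [12]. A recent preprint gives its free energy for general single-pattern potentials [13]. Intersections of an arbitrary set with random caps are studied in [14]. For arbitrary sets under random rotations, mixing is known down to measure $e^{-cd^{1/3}}$ or $e^{-c\sqrt d}$, depending on the notion of mixing [15]. Corollary 1 gives a lower bound on the intersection instead of mixing. It covers any number of arbitrary sets at the scale $e^{-\Theta(d)}$, with the best constant. To our knowledge, it is new.

We use several established techniques. Heat flow proofs of product inequalities on the sphere are due to Carlen, Lieb and Loss [16]. Chen, Dafnis and Paouris [17] showed that a Gram matrix sets the exponents in forward and reverse Gaussian Hölder inequalities. We replace their uniform spectral condition by a tail bound for random gradients. Our proof of that tail bound follows Stein's method for concentration [18]. The moment estimate behind Lemma 2 is a discrete relative of the reverse Hölder inequality for BMO martingales [19].

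## III. PRELIMINARIES

### A. Notation

We consider a Markov decision process with fixed dynamics, initial state $s_0$, and actions at times $0,\dots,T-1$. The state space is arbitrary, and the state includes the time. We write $s'$ for the successor of $(s,a)$. All functions are jointly measurable.

Actions lie on the unit sphere of $\mathbb R^d$, $d\ge4$, with uniform probability measure $\nu$. Policies are densities with respect to $\nu$, and the *uniform policy* has density one. We set

$$n=d-2,\qquad I(\lambda)=\tfrac n2(\lambda-1-\log\lambda).$$

For $0<\delta\le\frac12$, we have $I(1-\delta)\ge n\delta^2/4$ and $I(1+\delta)\ge n\delta^2/6$.

### B. Maximum Entropy Reinforcement Learning

We use nonnegative costs in place of rewards. For a cost $c$ and temperature $\alpha$, the maximum entropy problem is to minimize

$$J(\pi)=\mathbb E_\pi\sum_{t<T}\big[c(s_t,a_t)+\alpha\log\pi(a_t|s_t)\big].$$

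Define $\operatorname{softmin}F=-\alpha\log\int e^{-F/\alpha}d\nu$. The optimal soft values satisfy

$$Q(s,a)=c(s,a)+\mathbb E\,V(s'),\qquad V(s)=\operatorname{softmin}Q(s,\cdot),$$

with $V=0$ at time $T$. The optimal policy is proportional to $e^{-Q/\alpha}$ [2]. At $\alpha=0$, the soft minimum is an ordinary minimum.

## IV. COMPOSITIONALITY OF UNRELATED SKILLS

### A. Generic Tasks

Let tasks $c_1,\dots,c_K\ge0$ have optimal soft values $Q_i,V_i$. The compound task has cost $c=\sum_ic_i$, optimal soft values $Q^*,V^*$, and optimum $J^*=V^*(s_0)$. We want to solve it using

$$Q_\Sigma=\sum_iQ_i,\qquad V_\Sigma=\sum_iV_i .$$

In [1], rewards are averaged, which corresponds to $c_i=-r_i/K$ up to a constant. Then $-Q_\Sigma$ is the average Q-function used there, except that the skills are trained at temperature $K\alpha$ and executed at temperature $\alpha$.

**Definition.** Random tasks are *generic* if $c_1,\dots,c_K$ are independent and, for every $i$ and $s$, the law of the function $Q_i(s,\cdot)$ is invariant under rotations of the action sphere.

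In the following two examples, the invariance holds because rotations about the current position preserve both the dynamics and the law of the costs.

1. A robot moves by $x_{t+1}=x_t+a_t+\xi_t$ in $\mathbb R^d$, with isotropic noise $\xi_t$. Each cost is an independent random landscape whose law is invariant under rigid motions.
2. A robot on the unit sphere of $\mathbb R^{d+1}$ takes steps of a fixed length in $(0,\pi)$, and the action is the tangent direction. Each task is an *arbitrary* cost map, such as a goal region or a field of obstacles, placed in an independent uniformly random orientation.

We assume no smoothness or convexity, and the policies can have any number of modes.

### B. Composition at a Single State

A *gain profile* is a continuous nondecreasing function $\lambda:[0,\infty)\to(0,1)$. It defines

$$\Psi(v)=\int_0^v\frac{dw}{\lambda(w)},\qquad W=e^{-\Psi},\qquad \varphi=\frac{W}{\lambda}\,e^{-I(\lambda)},$$

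$$G(v)=\int_0^\infty\varphi(w)\min\{1,e^{w-v}\}\,dw,$$

with $W(\infty)=G(\infty)=0$. The corrected Q-function will be $\Psi(Q_\Sigma)$. Our first result shows that its soft minimum rarely exceeds $\Psi(V_\Sigma)$ by much.

**Lemma 1.** *Let the tasks be generic, with costs in $[0,\infty]$ and $\alpha=1$. Fix $s$, and write $Q=Q_\Sigma(s,\cdot)$ and $V=V_\Sigma(s)$. For every gain profile,*

$$\mathbb E\Big(W(V)-\int W(Q)\,d\nu\Big)_+\le\mathbb E\Big[G(V)-\int G(Q)\,d\nu\Big]\le\int_0^\infty\varphi. \tag{1}$$

*For a constant profile $\lambda<1$, the last integral equals $e^{-I(\lambda)}$. For a constant $\lambda\ge1+2/n$,*

$$\mathbb E\Big(\int e^{-Q/\lambda}d\nu-e^{-V/\lambda}\Big)_+\le e^{-I(\lambda)}. \tag{2}$$

*Proof:* See Appendix A.

The errors are exponentially small in $d$ and do not depend on $K$.

### C. Bounding the Regret

The composed policy visits states that depend on the tasks, so Lemma 1 does not apply to them directly. Entropy closes this gap. We normalize the costs as follows:

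> **(N)** From every state-action pair, the uniform policy has expected total compound cost at most one.

Let $0<\alpha\le1$ and $0<\delta\le\frac12$, and define the composed policy

$$\pi_\delta(a|s)\propto\exp\Big(-\frac{Q_\Sigma(s,a)}{(1-\delta)\alpha}\Big).$$

Call a state *$\varepsilon$-regular* if, at that state,

$$\operatorname{softmin}\frac{Q_\Sigma}{1-\delta}\le\frac{V_\Sigma}{1-\delta}+\alpha\varepsilon,\qquad \operatorname{softmin}\frac{Q_\Sigma}{1+\delta}\ge\frac{V_\Sigma}{1+\delta}-\alpha\varepsilon. \tag{3}$$

**Lemma 2.** *Consider any tasks satisfying (N), on any action space with a reference probability measure $\nu$. Let $0\le\varepsilon\le1/T$, and let $q$ be the probability that the uniform policy visits a state that is not $\varepsilon$-regular. Then*

$$\frac{V_\Sigma(s_0)}{1+\delta}-\eta\ \le\ J^*\ \le\ J(\pi_\delta)\ \le\ \frac{V_\Sigma(s_0)}{1-\delta}+\eta, \tag{4}$$

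*where $\eta=T(\varepsilon+12q^{\alpha/5})$.*

*Proof:* See Appendix B.

This lemma does not need generic tasks. The bound in [1] charges for disagreement along the path of an adversarial policy. Lemma 2 charges only for conflicts that random actions would find. The exponent $\alpha/5$ shows this protection disappearing as the temperature falls. Combining the two lemmas gives our first main result.

**Theorem 1.** *Let the tasks be generic. Outside an event of probability at most $2Te^{-n\delta^2/36}$, condition (N) implies (4) with*

$$\eta=13\,T e^{-\alpha n\delta^2/180},$$

*and hence $J(\pi_\delta)-J^*\le3\delta+2\eta$. In particular, if $\delta^2=180\log(Tn)/(\alpha n)\le\frac14$, then*

$$J(\pi_\delta)-J^*=O\Big(\sqrt{\frac{\log(Td)}{\alpha d}}\Big).$$

*Proof:* See Appendix C.

The theorem allows stochastic dynamics, and neither $K$ nor the size of the state space appears in it. The exceptional probability is small enough for a union bound. In a library of $N$ skills, the conclusion holds for all combinations of at most $m$ skills that satisfy (N), except with probability $2T(N+1)^me^{-n\delta^2/36}$.

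Some dependence and anisotropy can also be tolerated. If the joint law of the tasks has density at most $e^{n\delta^2/72}$ relative to a generic law, the exceptional probability is at most $2Te^{-n\delta^2/72}$.

### D. Capacity for Hard Constraints

Now let the dynamics be deterministic and let each $c_i$ take values in $\{0,\infty\}$. This covers both reaching a region and avoiding an obstacle. The policies do not depend on $\alpha>0$, so we set $\alpha=1$.

Here $e^{-V_i(s_0)}$ is the probability that random actions satisfy constraint $i$. Equivalently, $V_i(s_0)$ is the entropy, in nats, that skill $i$ gives up relative to the uniform policy. We call $V_\Sigma(s_0)$ the *load*. We compose the skills by

$$\pi_\Psi(a|s)\propto\exp\big(-\Psi(Q_\Sigma(s,a))\big),$$

acting arbitrarily where the normalizer vanishes.

**Theorem 2.** *Let the constraints be generic, and let $0<\delta\le\frac12$ and $L\ge0$. Consider either of two cases.*

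*(a) General constraints. Assume $L<(1-\delta^2)n/4$, and set*

$$\lambda(v)=1-\sqrt{\delta^2+4(L-v)_+/n},\qquad\kappa=T.$$

*(b) Constraints charged only at the last step. Assume $L<(1-\delta)n/2$, and set*

$$\lambda(v)=1-\delta-2(L-v)_+/n,\qquad\kappa=e^{(L-\bar L)_+},\qquad \bar L=-\log\mathbb E\,e^{-V_\Sigma(s_0)}.$$

*Then there is a function $D\ge0$ of the tasks with*

$$\mathbb E D\le\kappa\,(1+\Psi(L))\,e^{-n\delta^2/4}$$

*and the following property. Whenever the load is at most $L$, the policy $\pi_\Psi$ satisfies all $K$ constraints with probability at least $1-D$. The uniform policy does so with probability at least $(1-D)e^{-\Psi(L)}$.*

*Proof:* See Appendix D.

In case (b), the correction replaces the Boltzmann policy by a power law:

$$\pi_\Psi(a|s)\propto\Big(\frac{(1-\delta)n}{2}-L+Q_\Sigma(s,a)\Big)^{-n/2}\qquad\text{where }Q_\Sigma(s,a)\le L.$$

Its gain $\Psi'$ rises as the remaining load falls. This compensates for the stronger conflicts that the policy can reach after it has spent some of its entropy.

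The factor $\kappa$ in (b) is bounded when the environment mixes. In the second example of Section IV-A, take arbitrary goal regions of normalized measures $p_i>0$. Then $\bar L=\sum_i\log(1/p_i)$. The random walk converges to the uniform distribution, so the load converges to $\bar L$ as $T\to\infty$, uniformly in the orientations. We may then take $L=\bar L+1$. Thus, for fixed $\epsilon>0$, the composed policy ends in all the goal regions with probability $1-e^{-\Omega(d)}$ whenever

$$\sum_i\log\frac1{p_i}\le\Big(\frac12-\epsilon\Big)d .$$

Taking $T=1$ and $L=\bar L$, and applying Markov's inequality to $D$, gives a geometric statement.

**Corollary 1.** *Let $A_1,\dots,A_K$ be measurable subsets of the sphere with $L=\sum_i\log(1/\nu(A_i))<(1-\delta)n/2$. Let $R_1,\dots,R_K$ be independent uniform rotations. With probability at least $1-2(1+\Psi(L))e^{-n\delta^2/4}$,*

$$\nu\Big(\bigcap_iR_iA_i\Big)\ \ge\ \frac12e^{-\Psi(L)}=\frac12\Big(1-\frac{2L}{(1-\delta)n}\Big)^{n/2}.$$

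## V. LIMITS OF COMPOSITION

We now show that the temperature and the capacity found above cannot be substantially improved. Call a composition rule *local* if its action distribution at $s$ depends on the tasks only through the functions $c_i(s,\cdot)$ and $Q_i(s,\cdot)$. This includes sums, maxima, and any nonlinear correction to them.

**Theorem 3.**

*(a) Let $d\ge30$ and $0\le\alpha\le1/(13d)$. There are two generic tasks satisfying (N), in a deterministic environment with $T=2$, on which every local rule has expected regret at least $1/20$.*

*(b) Let $\ell,\epsilon>0$. For all large $d$, there are generic one-step constraints whose load is within $\epsilon d$ of $\ell d$ and for which the following holds with probability $1-o(1)$. If $\ell>\frac12$, no action satisfies them all. If $\ell<\frac12$, the feasible actions have measure at most $(1-2\ell+o(1))^{d/2}$.*

*Proof:* See Appendix E.

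Part (a) matches the temperature requirement of Theorem 1 up to a logarithm. Part (b) shows that both the capacity $d/2$ and the exponential rate in Corollary 1 are optimal.

Entropy helps even if only the task cost matters. In the instance of part (a) with $\alpha=0$, the least possible cost is $1/4$. Every local composition of the unregularized skills costs at least $3/10$ in expectation. If the same two tasks are trained at $\alpha=d^{-1/2}$, then $J^*=1/4+o(1)$ with high probability, and by Theorem 1 the composed policy has cost $1/4+o(1)$.

## VI. DISCUSSION AND FUTURE WORK

For generic tasks, we have confirmed the suggestion of [1] that entropy makes skills composable, and found how much entropy is needed. We have also given a correction to the composed Q-function that requires no joint training and attains the optimal capacity for reaching tasks.

The results assume exact Q-functions, exact sampling from the composed policy at each step, and a rotational symmetry that real robots do not have. Our constants are too large to say anything quantitative about a seven-joint arm. The symmetry is used only to control the sum of the skills' gradient directions, so other task distributions with similar concentration are a natural next target.

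Two gaps remain. The critical temperature is determined only up to a logarithm. For general path constraints, the capacity is shown only to lie between $d/4$ and $d/2$. We conjecture that it is $d/2$.

## APPENDIX

### A. Proof of Lemma 1

We begin with a tail bound that is uniform in the number of summands.

**Lemma 3.** *Let $e_1,\dots,e_K$ be independent uniform unit vectors in $\mathbb R^{n+1}$, let $\sum_iw_i^2=1$, and let $\Lambda=|\sum_iw_ie_i|^2$. Then $\mathbb E\Lambda=1$. Moreover, $\mathbb P(\Lambda\le\lambda)\le e^{-I(\lambda)}$ for $0<\lambda<1$, and $\mathbb P(\Lambda\ge\lambda)\le e^{-I(\lambda)}$ for $\lambda>1$.*

*Proof:* We have $\Lambda-1=\sum_{i\ne j}w_iw_j\langle e_i,e_j\rangle$, which has mean zero. Linear functions on $S^n$ are eigenfunctions of the Laplacian with eigenvalue $-n$. Hence, on the product of the $K$ spheres, $\Delta\Lambda=-2n(\Lambda-1)$. The gradient of $\Lambda$ in $e_i$ is a projection of $2w_i\sum_jw_je_j$, so $|\nabla\Lambda|^2\le4\Lambda$.

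Let $M(\beta)=\mathbb Ee^{\beta\Lambda}$. Integration by parts gives

$$M'(\beta)-M(\beta)=\frac{\beta}{2n}\,\mathbb E\big[|\nabla\Lambda|^2e^{\beta\Lambda}\big].$$

The right side is at most $(2\beta/n)M'$ for $\beta\ge0$, and at least $(2\beta/n)M'$ for $\beta\le0$. Thus $(\log M)'\le(1-2\beta/n)^{-1}$ on $[0,n/2)$, and the reverse inequality holds on $(-\infty,0]$. Integrating from zero gives

$$M(\beta)\le(1-2\beta/n)^{-n/2}\qquad\text{for all }\beta<n/2.$$

Both tail bounds follow from Markov's inequality with $\beta=\frac n2(1-1/\lambda)$. ∎

We now prove Lemma 1.

*Reductions.* Let $f_i=e^{-Q_i(s,\cdot)}$, so that $0\le f_i\le1$, $Q=-\sum_i\log f_i$, and $V=-\sum_i\log\int f_i\,d\nu$. We use only that the $f_i$ are independent with rotation invariant laws.

The functions $W$ and $G$ are bounded and continuous on $[0,\infty]$. We may therefore assume $f_i\ge\rho>0$, by replacing $f_i$ with $\max\{f_i,\rho\}$ and letting $\rho\downarrow0$ at the end.

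We may also assume that $\lambda$ is smooth. Indeed, extending $\lambda$ by a constant to the left and mollifying gives smooth profiles that converge uniformly. The bound $\varphi(v)\le e^{-v}/\lambda(0)$ justifies passing to the limit in (1).

*Interpolation.* Let $P_u$ be the heat semigroup on the action sphere. For $u>0$, define the smooth bounded functions $v_i=-\log P_uf_i$, and put

$$v=\sum_iv_i,\qquad\mathcal E=\sum_i|\nabla v_i|^2,\qquad\Lambda=|\nabla v|^2/\mathcal E .$$

Set $\Lambda=1$ where $\mathcal E=0$. The heat equation gives $\partial_uv=\Delta v-\mathcal E$. Also, $v\to Q$ in $L^2$ as $u\to0$, and $v\to V$ as $u\to\infty$. For any $h\in C^2[0,\infty)$, differentiate $\int h(v)\,d\nu$ in $u$ and integrate by parts. This gives

$$h(V)-\int h(Q)\,d\nu=-\int_0^\infty\!\!\int\big(h''(v)\Lambda+h'(v)\big)\,\mathcal E\,d\nu\,du. \tag{5}$$

The integral converges absolutely, with a deterministic bound. This is because $\Lambda\le K$, $P_uf_i\ge\rho$, and $\int_0^\infty\!\int|\nabla P_uf_i|^2d\nu\,du\le\frac12$.

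*Random directions.* Fix $u$ and $a$. The pairs $(v_i(a),\nabla v_i(a))$ are independent. The law of each is invariant under the rotations fixing $a$, which act transitively on the unit vectors of the $(n+1)$-dimensional tangent space.

Condition on all the numbers $v_i(a)$ and $|\nabla v_i(a)|$. This fixes $v$ and $\mathcal E$, and leaves the directions of the nonzero gradients independent and uniform. When $\mathcal E>0$, Lemma 3 therefore applies conditionally to $\Lambda$, with $w_i=|\nabla v_i|/\sqrt{\mathcal E}$.

Direct differentiation gives $G''+G'=-\varphi$. Take $h=G$ in (5) and use that $\Lambda$ has conditional mean one:

$$\mathbb E\Big[G(V)-\int G(Q)\,d\nu\Big]=\mathbb E\int_0^\infty\!\!\int\varphi(v)\,\mathcal E\,d\nu\,du. \tag{6}$$

This quantity is at most $\int\varphi$, since $0\le G\le\int\varphi$.

*Proof of (1).* We have $W'=-W/\lambda$ and $W''=W(1+\lambda')/\lambda^2\ge W/\lambda^2$. Hence, with all functions evaluated at $v$,

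$$-(W''\Lambda+W')\le\frac W\lambda\Big(1-\frac\Lambda\lambda\Big)\le\frac W\lambda\,\mathbf 1\{\Lambda\le\lambda\}.$$

The last expression is nonnegative, and by Lemma 3 its conditional mean is at most $\varphi(v)$. Insert it into (5) with $h=W$, take the positive part and then the expectation, and apply (6). This proves (1). For constant $\lambda$, we have $\int\varphi=e^{-I(\lambda)}$ because $\int W/\lambda=1$.

*Proof of (2).* Define $W,\varphi,G$ by the same formulas for the constant $\lambda>1$. Identity (6) still holds. By (5),

$$\int W(Q)\,d\nu-W(V)\le\int_0^\infty\!\!\int\frac{W(v)}{\lambda^2}(\Lambda-\lambda)_+\,\mathcal E\,d\nu\,du .$$

By Lemma 3 and the convexity of $I$, the conditional mean of $(\Lambda-\lambda)_+$ is at most

$$\int_\lambda^\infty e^{-I(x)}dx\le\frac{e^{-I(\lambda)}}{I'(\lambda)}=\frac{2\lambda\, e^{-I(\lambda)}}{n(\lambda-1)}\le\lambda e^{-I(\lambda)}.$$

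The left side of (2) is therefore bounded by (6), which is at most $\int\varphi=e^{-I(\lambda)}$. ∎

### B. Proof of Lemma 2

Each optimal soft value is nonnegative and at most the corresponding value of the uniform policy. By (N), the functions $Q_\Sigma,V_\Sigma,Q^*,V^*$ therefore lie in $[0,1]$. Let $\tau$ be the first time $t<T$ at which $s_t$ is not $\varepsilon$-regular, with $\tau=T$ if there is none.

*Step 1: both $\pi_\delta$ and the optimal policy have $\mathbb P(\tau<T)\le6q^{\alpha/5}$.*

Let $(F,U)$ be either $(Q_\Sigma,V_\Sigma)/((1-\delta)\alpha)$ or $(Q^*,V^*)/\alpha$, and let $m(s)=-\log\int e^{-F(s,\cdot)}d\nu$. The policy in question is $\pi=e^{m-F}$. In both cases:

- $F$, $U$ and $m$ lie in $[0,b]$, where $b=2/\alpha$.
- $F(s,a)\ge\mathbb E\,U(s')$.
- $m\le U+\varepsilon$ at regular states.

Let $\theta=1/(2b)=\alpha/4$. The function $\chi(x)=e^{-\theta x}(b+x)$ is nondecreasing and concave on $[0,b]$, since $\theta(b+x)\le1$ there. Also $\mathbb E_{a\sim\pi}F=m-\mathbb E_{a\sim\pi}\log\pi\le m$. At a regular state, Jensen's inequality gives

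$$\mathbb E_\pi\big[\pi(a|s)^\theta(b+U(s'))\big]\le e^{\theta m}\,\mathbb E_\pi\chi(F)\le e^{\theta m}\chi(m)=b+m\le(1+\varepsilon)(b+U(s)).$$

Let $Z_t=\prod_{k<t}\pi(a_k|s_k)$ be the likelihood ratio relative to the uniform policy. We have shown that $(1+\varepsilon)^{-t}Z_t^\theta(b+U(s_t))$, stopped at $\tau$, is a supermartingale under $\pi$. It follows that

$$\mathbb E_\pi Z_\tau^\theta\le2(1+\varepsilon)^T<6.$$

Since $\mathbb E_\pi[Z_\tau^{-1}\mathbf 1\{\tau<T\}]=q$, Hölder's inequality yields

$$\mathbb P_\pi(\tau<T)\le q^{\theta/(1+\theta)}\big(\mathbb E_\pi Z_\tau^\theta\big)^{1/(1+\theta)}\le6q^{\alpha/5}.$$

*Step 2: summing over time.*

We have $Q_\Sigma=c+\mathbb E\,V_\Sigma(s')$ and $c\ge0$. Under $\pi_\delta$, at each state $s$,

$$\mathbb E\Big[c+\alpha\log\pi_\delta+\frac{V_\Sigma(s')}{1-\delta}\Big]\le\operatorname{softmin}\frac{Q_\Sigma}{1-\delta}\le\frac{V_\Sigma(s)}{1-\delta}+\varepsilon+2\cdot\mathbf 1\{s\text{ irregular}\}.$$

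Under the optimal policy $\pi^*$, the Gibbs variational inequality gives

$$\mathbb E\Big[c+\alpha\log\pi^*+\frac{V_\Sigma(s')}{1+\delta}\Big]\ge\operatorname{softmin}\frac{Q_\Sigma}{1+\delta}\ge\frac{V_\Sigma(s)}{1+\delta}-\varepsilon-\mathbf 1\{s\text{ irregular}\}.$$

Sum each inequality along the trajectory of its policy. The values telescope. By Step 1, the expected number of irregular states visited is at most $6Tq^{\alpha/5}$. This proves (4). ∎

### C. Proof of Theorem 1

Let $\varepsilon=e^{-n\delta^2/36}$. If $T\varepsilon>1$, the probability statement is vacuous. If $n\delta^2<24/\alpha$, then $\eta>2T$, and (4) holds because (N) gives $V_\Sigma\le1$ and $0\le J^*\le J(\pi_\delta)\le2T$. Assume that neither case occurs. In particular, $\delta\ge2/n$.

Fix a state, and apply Lemma 1 to the costs $c_i/\alpha$, with $\lambda=1-\delta$ in (1) and $\lambda=1+\delta$ in (2). When (N) holds, the quantities $e^{-V/\lambda}$ and $\int e^{-Q/\lambda}d\nu$ are at least $e^{-2/\alpha}$. On this range, the logarithm has Lipschitz constant $e^{2/\alpha}$.

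An inequality in (3) can therefore fail only if the corresponding positive part in Lemma 1 exceeds $\varepsilon e^{-2/\alpha}$. By Markov's inequality and $2/\alpha\le n\delta^2/12$,

$$\mathbb P\big(\text{(N) holds and }s\text{ is irregular}\big)\le\frac{2e^{2/\alpha-n\delta^2/6}}{\varepsilon}\le2\varepsilon^2.$$

The trajectory of the uniform policy is independent of the tasks. A union bound over time thus gives $\mathbb E[q\,\mathbf 1_{\text{(N)}}]\le2T\varepsilon^2$. Outside an event of probability $2T\varepsilon$, condition (N) implies $q\le\varepsilon$. Lemma 2 then gives (4) with error

$$T(\varepsilon+12\varepsilon^{\alpha/5})\le13\,Te^{-\alpha n\delta^2/180}.$$

The regret bound follows from $V_\Sigma\le1$ and $\frac1{1-\delta}-\frac1{1+\delta}\le3\delta$. For the stated choice of $\delta$, we have $\eta=13/n$. ∎

### D. Proof of Theorem 2

In both cases, the restriction on $L$ ensures that $\lambda$ is a gain profile. Write $\mathbb E_0$ for expectation over the trajectory of the uniform policy, and define

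$$N(s)=\int W(Q_\Sigma(s,\cdot))\,d\nu,\qquad D=e^{\Psi(L)}\sum_{t<T}\mathbb E_0\big(W(V_\Sigma(s_t))-N(s_t)\big)_+ .$$

*Step 1: $D$ bounds the probability of failure.*

Fix tasks with load at most $L$, so that $W(V_\Sigma(s_0))\ge e^{-\Psi(L)}$. For the analysis, run $\pi_\Psi$, but halt before acting at $s$ with probability $(1-N(s)/W(V_\Sigma(s)))_+$. The density of continuing with action $a$ is then at most

$$W(Q_\Sigma(s,a))\,/\,W(V_\Sigma(s)).$$

The numerator is zero if $(s,a)$ violates a constraint. Otherwise it equals $W(V_\Sigma(s'))$, because the dynamics are deterministic.

Almost surely, then, a run that has not halted has violated nothing and has $W(V_\Sigma(s_t))>0$. By telescoping, the density of such histories at time $t$, relative to the uniform policy, is at most $e^{\Psi(L)}W(V_\Sigma(s_t))$. Multiply by the halting probability and sum over $t$. This shows that the run halts with probability at most $D$, so $\pi_\Psi$ succeeds with probability at least $1-D$.

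The completed runs are all successful, have total mass at least $1-D$, and have density at most $e^{\Psi(L)}$. Hence the uniform policy succeeds with probability at least $(1-D)e^{-\Psi(L)}$.

*Step 2: the mean of $D$.*

The uniform trajectory is independent of the tasks, so (1) applies at each $s_t$. Put $B=e^{-\Psi(L)-I(1-\delta)}$. In both cases $\lambda=1-\delta$ on $[L,\infty)$, and so $\int_L^\infty\varphi=B$.

In case (a), $\lambda'=2/(n(1-\lambda))$ on $(0,L)$. Since $I'(\lambda)=n(\lambda-1)/(2\lambda)$, this gives $(I\circ\lambda)'=-1/\lambda=-\Psi'$. Thus $\Psi+I\circ\lambda$ is constant on $[0,L]$, and $\varphi=B/\lambda$ there. By (1),

$$\mathbb ED\le Te^{\Psi(L)}\int_0^\infty\varphi=T(1+\Psi(L))\,e^{-I(1-\delta)}.$$

In case (b), $Q_\Sigma(s_t,a_t)=V_\Sigma(s_{t+1})$ for $t<T-1$. The middle terms of (1) therefore telescope along the uniform trajectory. Using $G\ge0$ and then Jensen's inequality,

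$$e^{-\Psi(L)}\,\mathbb ED\le\mathbb E\,G(V_\Sigma(s_0))\le\int_0^\infty\varphi(w)\min\{1,e^{w-\bar L}\}\,dw\le\kappa\int_0^\infty\varphi(w)\min\{1,e^{w-L}\}\,dw.$$

Now $\lambda'=2/n$ on $(0,L)$, which gives $(I\circ\lambda)'=1-\Psi'$. Thus $\varphi(w)e^{w-L}=B/\lambda(w)$ on $[0,L]$, and the last integral equals $B(1+\Psi(L))$.

In both cases, the bound $I(1-\delta)\ge n\delta^2/4$ completes the proof. ∎

### E. Proof of Theorem 3

We use three standard facts about caps.

- A cap of Euclidean radius $\frac12$ has measure at least $5^{-d}$.
- The cap $\{a:\langle a,\theta\rangle\ge t\}$ has measure at most $e^{-dt^2/2}$ for $t\ge0$.
- For fixed $t\in(0,1)$, that cap has measure $(1-t^2+o(1))^{d/2}$.

*(a)* The first action $a$ is free and becomes the next state. Let $b$ be the second action. For $i=1,2$, draw independent uniform unit vectors $\theta_i,\omega_i$.

If $\langle a,\theta_i\rangle\ge0$, task $i$ is *lenient* and charges $1/8$ for every $b$. Otherwise it is *strict*. It then charges $x$ if $|b-\omega_i|\le\frac12$, and $1/2$ elsewhere.

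Choose $x\in[0,1/8]$ so that the soft minimum of the strict cost is exactly $1/8$. For $\alpha=0$, take $x=1/8$. For $\alpha>0$, such an $x$ exists by continuity. The soft minimum is at most $\alpha d\log5\le1/8$ when $x=0$, and at least $1/8$ when $x=1/8$.

The total cost is at most one, so (N) holds. At the initial state, $Q_i(s_0,\cdot)\equiv1/8$. At every second state, the law of $Q_i$ is rotation invariant because $\omega_i$ is uniform. The tasks are therefore generic.

A local rule chooses $a$ independently of the tasks, since its inputs at $s_0$ are constant. With probability $3/4$, some task is lenient, and the optimal compound soft value at the second state is $1/4$. With probability $1/4$, both tasks are strict. Their caps can meet only if $\langle\omega_1,\omega_2\rangle\ge\frac12$, which has probability at most $e^{-d/8}$. If the caps are disjoint, every second action costs at least $1/2$. The entropy terms have nonnegative mean, so

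$$\mathbb EJ\ge\tfrac34\cdot\tfrac14+\tfrac14(1-e^{-d/8})\cdot\tfrac12=\tfrac5{16}-\tfrac18e^{-d/8}.$$

Choosing $a$ uniformly on the hemisphere around $\theta_1$ and then acting optimally gives $J^*\le\frac14+\alpha\log2$. For $d\ge30$, the difference exceeds $1/20$.

*(b)* Fix $K>2\ell$. Let constraint $i$ require $\langle a,\theta_i\rangle\ge\sqrt{2\ell/K}$, where the $\theta_i$ are independent uniform unit vectors. As $d\to\infty$, the load divided by $d$ tends to $-\frac K2\log(1-2\ell/K)$. Choose $K$ large enough that this limit is within $\epsilon/2$ of $\ell$.

Let $S=\sum_i\theta_i$. Since $K$ is fixed, $|S|^2\to K$ in probability. Every feasible action satisfies $\langle a,S\rangle\ge\sqrt{2\ell K}$. With probability $1-o(1)$, the feasible set therefore lies in the cap

$$\big\{a:\langle a,S/|S|\rangle\ge\sqrt{2\ell}-o(1)\big\}.$$

This cap is empty for large $d$ if $\ell>\frac12$. It has measure $(1-2\ell+o(1))^{d/2}$ if $\ell<\frac12$. ∎
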